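\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prb}[thm]{Problem}
\newtheorem{df}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\ze}{\zeta}
\newcommand{\De}{\Delta}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\ve}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Fej}{Fej}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Learning a robust autoregressive filter for every linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}
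\maketitle

\begin{abstract}
The Kalman predictor of a linear dynamical system is an autoregressive filter. Lee and Zhang showed how to learn it with a worst-case guarantee when the system is stable, and asked for a guarantee that survives instability and still suffices for control. We give one for every system. With $q$ inputs and outputs and horizon $T$, our algorithm uses $\tO(q/\ep^2)$ rollouts to find a filter that has relative error $\ep$ on every trajectory. This number does not depend on the hidden dimension, the spectral radius, or any measure of stability, controllability or observability. It is polylogarithmic in the horizon and in the scale of the system. No initial controller is needed, and after a start-up phase the experiments run at $\tO(q)$ times the power of the optimal regulator. The same filter gives controllers within a factor $1+\tO(\ep^2)$ of optimal for all well-conditioned quadratic costs at once, and this rate is minimax optimal. It also gives near-optimal $\mathcal H_\infty$ controllers. The proof rests on a weighted norm inequality: the closed-loop spectrum of any time-invariant controller, once smoothed, dominates the optimal closed loop.
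\end{abstract}

\section{Introduction}

For a known linear dynamical system (LDS) with Gaussian noise, the Kalman filter predicts the next output as a linear function of earlier inputs and outputs, and the optimal controller is built on this prediction. For an unknown system one can fit such a filter by regression. A small error on the training data is not enough for control, however. A new controller changes the inputs, and it feeds the errors of the filter back into the system.

Lee and Zhang \cite{LZ} therefore require accuracy under worst-case input. They achieve it for stable systems with one input and one output. For a filter of length $r$ they use $\Omega(r^2)$ rollouts, and their error grows with the gain from the noise to the output. They observe that their criterion cannot be met without stability. They ask for a weaker criterion that still allows robust control, and for a complete route from the learned filter to a controller.

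We answer both questions for all linear systems over a finite horizon. The resulting sample complexity is essentially the same for every system.

\subsection{Background}

An LDS with inputs $x(t)\in\R^m$, outputs $y(t)\in\R^n$ and hidden state $h(t)\in\R^d$ is given by
\begin{equation}\label{e:lds}
h(t)=Ah(t-1)+Bx(t-1)+\xi(t),\qquad y(t)=Ch(t)+\eta(t),
\end{equation}
where $\xi,\eta$ are independent white Gaussian noises. Linear quadratic Gaussian (LQG) control minimizes $\E\sum_t(\ve{y(t)}^2+\ve{x(t)}^2)$.

The usual way to learn a controller is to apply white noise, estimate the system uniformly over frequencies, and invoke the small-gain theorem. This has three costs. Estimation pays for the conditioning of the data. The small-gain step pays for the peak gain of the closed loop, and optimal LQG controllers can be arbitrarily fragile \cite{Doyle}. Finally, an unstable system produces exponentially large signals unless a stabilizing controller is already known. We ask whether these costs belong to the problem or only to the method.

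\subsection{Our results}

Let $q=m+n$, and let $V$ be the optimal cost per step of a time-invariant controller. We measure prediction error against the inputs and outputs together, where \cite{LZ} uses the inputs alone.

Theorem~\ref{t:filter} learns a filter with error $\ep$ in this sense from $\tO(q/\ep^2)$ rollouts. Apart from $\tO(q)$ start-up rollouts of polynomial cost, each costs $\tO(qV)$ per step.

Theorem~\ref{t:control} shows that one may then treat the filter as exact. In particular, $\tO(q/\rho)$ rollouts give an LQG controller within a factor $1+\rho$ of the best policy. The cost function can be chosen after the data are collected. The same holds for worst-case disturbances, with a factor $1+O(\ep)$, if the probing amplitude is raised to the desired gain. Theorem~\ref{t:lower} shows that $\Omega(q/\rho)$ rollouts are necessary for LQG control, even with unlimited input power.

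\subsection{Related work}

\paragraph{Learning filters.}
Worst-case bounds for finite impulse responses are given in \cite{TBPR} and used for control in \cite{BMR}. The extension to autoregressive filters in \cite{LZ} is our starting point. The Kalman filter is learned through identification in \cite{TMP}, and online in \cite{TP,Ghai}. These results exclude explosive systems, and the online ones concern only the trajectory that is observed.

\paragraph{Learning controllers.}
Certainty equivalence has excess cost quadratic in the parameter error, once that error is below a system-dependent threshold \cite{MTR}. End-to-end LQG bounds are known for stable plants \cite{ZFKL}. Closest to our setting, \cite{ZUN} treats unstable plants by estimating coprime factors under a given stabilizing controller. Stabilization from rollouts is studied in \cite{ZNQ}, and regret in \cite{LAHA,SSH,Liu}. As far as we know, all earlier bounds have polynomial or unspecified dependence on quantities such as the order, Gramians, decay rates or closed-loop gains.

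\paragraph{Lower bounds.}
Learning to control can take exponentially many samples when the input power is limited \cite{TZM}, and exponential cost when resets are forbidden \cite{CH}. For a fixed exploration policy, \cite{LTM} characterizes the asymptotic excess LQG cost and shows that it is large for fragile systems. Our results show that such hardness disappears when the learner has resets, chooses its experiments, and is charged relative to the optimal cost.

\paragraph{Techniques.}
Designing the experiment for the intended controller is a classical idea \cite{GL}, as is alternating identification with cautious redesign \cite{LAKM}. See \cite{WSJ} for a finite-sample theory with observed states. Our horizon doubling plays the role of discount annealing in \cite{PUS}. Our use of fresh batches to obtain a uniform bound resembles the golfing scheme \cite{Gross}. The identities \eqref{e:sls} come from system level synthesis \cite{MWA}. Lemma~\ref{l:inner} is the classical Beurling--Lax representation, built from Blaschke--Potapov factors, with its Christoffel--Darboux formula. The main new steps are Lemmas~\ref{l:explore} and~\ref{l:local}.

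\section{Problem setting and preliminaries}

We state the problem for autoregressive models, relate it to the Kalman filter in Section~\ref{s:kf}, and collect tools in Section~\ref{s:prelim}. Constants $c,C$ are universal.

\subsection{Problem statement}

For $0\le t<T$, the outputs obey
\begin{equation}\label{e:ar}
y(t)=\sum_{k=1}^t\big(G_kx(t-k)+H_ky(t-k)\big)+\tilde e(t),\qquad \tilde e(t)\sim N(0,\Sigma)\text{ i.i.d.}
\end{equation}
The matrices $G_k$, $H_k$ and $\Sigma\succ0$ are arbitrary. Write $u=(y,x)\in\R^{qT}$ for the whole trajectory. A \emph{policy} chooses $x(t)$ from $y(0),\dots,y(t)$, the earlier inputs and its own randomness. A \emph{rollout} runs a policy from $t=0$, with fresh noise, for a preset length of at most $T$. Its \emph{energy} is the expectation of $\ve u^2$ given the earlier rollouts.

Since $y(0)=\tilde e(0)$, a total of $O(n+\log(1/\delta))$ rollouts of length one give, with probability $1-\delta$, a matrix $\Sigma_0$ with $\Sigma_0/2\preceq\Sigma\preceq2\Sigma_0$ \cite[\S4.7]{Ver}. We take $\Sigma_0$ as given. Let $\ze=z^{-1}$ be the delay, let $G=\sum_kG_k\ze^k$ and $H=\sum_kH_k\ze^k$, and put
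\[
R=\Sigma_0^{-1/2}[\,I-H,\ -G\,].
\]
Then \eqref{e:ar} reads $Ru=e$, where $e$ is white with covariance $\Sigma_e$ and $I/2\preceq\Sigma_e\preceq2I$. A \emph{model} is an $n\times q$ filter $\wh R$ with the same constant term as $R$. We write $\De=\wh R-R$. If $y_{\rm err}$ is the model's one-step prediction minus the true conditional mean, then $\De u=-\Sigma_0^{-1/2}y_{\rm err}$.

\begin{prb}
Using few rollouts and little energy, find a model such that
\begin{equation}\label{e:goal}
\ve{\De u}\le\ep\big(\ve{Ru}+\ve u/b\big)\qquad\text{for all }u\in\R^{qT},
\end{equation}
where $b$ is the signal amplitude of interest, and such that controllers designed for the model are near-optimal for the system.
\end{prb}

Under any policy, \eqref{e:goal} gives $\E\ve{\Sigma_0^{-1/2}y_{\rm err}}^2\le2\ep^2(2nT+\E\ve u^2/b^2)$. This is the criterion of \cite{LZ} with $u$ in place of $x$.

\subsection{Connection to the Kalman filter}\label{s:kf}

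As in \cite{LZ}, start \eqref{e:lds} from $h(0)\sim N(0,\Sigma_h)$, where $\Sigma_h$ is the steady-state prediction covariance. The Kalman predictor is then time-invariant and its innovations are i.i.d. Unrolling it gives \eqref{e:ar}, whatever the spectral radius of $A$.

Our algorithm needs a crude bound on the operator norm $\ve R$. Sensor and actuator noise provide one:
\begin{equation}\label{e:floor}
\Cov\eta(t)\succeq\nu^2I\ \text{ and }\ \Cov\xi(t)\succeq\nu^2BB^\top\quad\Longrightarrow\quad\ve R\le\sqrt2/\nu .
\end{equation}
To see this, let $P$ be the noiseless map from inputs to outputs, so that $R(Pw,w)=0$ for all $w$. Under zero input, $y=Pw+v+y'$ in law, where $w,v,y'$ are independent and $w,v$ are white with variance $\nu^2$. Thus $e=R(v,-w)+R(y',0)$, and $\nu^2RR^\top\preceq\Cov e\preceq2I$.

\subsection{Preliminaries on control theory}\label{s:prelim}

A \emph{filter} is a real matrix polynomial $F=\sum_{t<T}F_t\ze^t$, with products taken modulo $\ze^T$. We identify it with its block lower triangular Toeplitz matrix, whose operator and Frobenius norms are $\ve F$ and $\ve F_F$. We also put $\ve F_2^2=\sum_t\ve{F_t}_F^2$ and $\ve F_\infty=\max_{|\ze|=1}\ve{F(\ze)}$. Then
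\[
\ve F\le\ve F_\infty\le\sqrt T\ve F_2,\qquad \ve F_F\le\sqrt T\ve F_2,\qquad \ve{FF'}_2\le\min\{\ve F\ve{F'}_2,\ \ve F_2\ve{F'}\}.
\]
An analytic function on the unit disc with real coefficients defines a filter by truncation, and its supremum bounds the operator norm of that filter. For a function $f$ on the circle, $|f|$ is its pointwise Frobenius norm. Integrals use normalized arc length.

A \emph{linear controller} is a law $x=Ky$ with $K$ causal, that is, block lower triangular. It produces $u=\Psi e$, where $\Psi=\binom IK\big(R\binom IK\big)^{-1}$ is its \emph{response}. Conversely, each causal $\Psi$ with $R\Psi=I$ is the response of $K=\Psi_x\Psi_y^{-1}$, where subscripts select rows. The responses $\Psi$ and $\wh\Psi$ of one controller in the system and in a model satisfy
\begin{equation}\label{e:sls}
\wh\Psi=\Psi(I+\De\Psi)^{-1},\qquad \Psi=\wh\Psi(I-\De\wh\Psi)^{-1}.
\end{equation}
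If $K$ is time-invariant then $\Psi$ is a filter, and $\E\ve{u(t)}^2$ is nondecreasing in $t$. Define
\[
V(K)=\E\ve{u(T-1)}^2=\ve{\Psi\Sigma_e^{1/2}}_2^2,\qquad V=\min_{K\text{ time-invariant}}V(K).
\]
So $V$ is nondecreasing in $T$, and for an LDS it is at most the long-run average cost of the LQG regulator. From $R\Psi=I$ we get $\ve R^2V\ge1/2$.

Let $H^2$ be the Hardy space of vector-valued power series with square-summable coefficients. For a filter $F$, let $\cM_s=\{v\in H^2:Fv\equiv0\bmod\ze^s\}$, and let $P_s$ be the orthogonal projection of $L^2$ onto $H^2\ominus\cM_s$.

\begin{lem}\label{l:inner}
There are real square matrix polynomials $\Theta_s$, unitary on the circle, and orthogonal projectors $E_s$ with the following properties.
\begin{enumerate}
\item[(a)] $\cM_s=\Theta_sH^2$. In particular the filter $\Theta[F]:=\Theta_T$ has norm at most $1$ and satisfies $F\Theta[F]=0$, and every signal $v$ with $Fv=0$ equals $\Theta[F]v'$ for some $\ve{v'}\le\ve v$.
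\item[(b)] The spaces $\Theta_s\ran E_s=\cM_s\ominus\cM_{s+1}$ are mutually orthogonal. So are the spaces $\ze^j\Theta_{T-j}\ker E_{T-j}$, for $0\le j<T$.
\item[(c)] $P_s$ has the integral kernel
\[
\mathsf K_s(a,b)=\sum_{i<s}\Theta_i(a)E_i\Theta_i(b)^*=\frac{I-\Theta_s(a)\Theta_s(b)^*}{1-a\bar b},\qquad |a|=|b|=1.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Put $\Theta_0=I$. Given $\cM_s=\Theta_sH^2$, the polynomial $F\Theta_s$ is divisible by $\ze^s$. Let $E_s$ project onto the row space of its coefficient of $\ze^s$, and put $\Theta_{s+1}=\Theta_s(I-E_s+\ze E_s)$. Now $\Theta_sv\in\cM_{s+1}$ exactly when $E_sv(0)=0$, which means $v\in(I-E_s+\ze E_s)H^2$. This proves (a) and the first half of (b).

It also shows that $\cM_{s+1}\ominus\ze\cM_s=\Theta_s\ker E_s$. So the second family in (b) consists of the successive differences of the decreasing chain $\ze^j\cM_{T+1-j}$. The first formula in (c) follows from (b). The second follows by summing
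\[
\Theta_i(a)\Theta_i(b)^*-\Theta_{i+1}(a)\Theta_{i+1}(b)^*=(1-a\bar b)\,\Theta_i(a)E_i\Theta_i(b)^*.\qedhere
\]
\end{proof}

With $F=R$, these projections describe optimal control.

\begin{lem}\label{l:opt}
Let $f$ be bounded and analytic, with real coefficients and $Rf=I$ as filters. Then $\psi=P_Tf$ minimizes $\ve\psi_2$ among filters with $R\psi=I$. Let $\Psi_\star$ be the causal matrix whose $j$th block column is $\ze^jP_{T-j}f$. Then $R\Psi_\star=I$, and $\tr(\Psi_\star^\top Z)=0$ for every causal $Z$ with $RZ=0$. Every policy of finite cost satisfies
\begin{equation}\label{e:excess}
\E\ve u^2=\E\ve{\Psi_\star e}^2+\E\ve{u-\Psi_\star e}^2 .
\end{equation}
\end{lem}
\begin{proof}
The columns of $f-P_sf$ lie in $\cM_s$, so $RP_sf\equiv I\bmod\ze^s$. Since $\ze^sH^2\subseteq\cM_s$, the degree of $P_sf$ is less than $s$. A column of $Z$ in block $j$ lies in $\ze^j\cM_{T-j}$, so it is orthogonal to the columns of $\ze^jP_{T-j}f$. This proves everything except \eqref{e:excess}. For that, take $Z=\E[(u-\Psi_\star e)e^\top]$. It is causal because $u(t)$ is independent of later noise, and $RZ=0$. So the cross term vanishes.
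\end{proof}

\section{Algorithm and main theorems}

By \eqref{e:sls}, a controller carries over from the model to the system when $\De\Psi$ is small. The response $\Psi$ may have narrow peaks of height $\sqrt{TV}$, and the model must be very accurate there. Reaching that accuracy at all frequencies would multiply the energy by $T$. We therefore probe at each frequency with a power that matches the closed loop. With $L=\lceil\log_2T\rceil+2$, define the smoothed spectrum
\[
\cW f=|f|^2+\sum_{l=0}^L\Fej_{2^l}*|f|^2 .
\]
Here $\Fej_N$ is the Fej\'er kernel of degree $N-1$. It is nonnegative, has integral $1$, and is at least $4N/\pi^2$ at angles up to $\pi/N$. Also $\Fej_1=1$.

A probe designed from a poor model can produce huge outputs. Algorithm~\ref{a:main} starts with a tiny probe and doubles it after each refit. It obtains its first controller in a similar way, by doubling the horizon. All steps are linear algebra in dimension $\mathrm{poly}(q,T)$, except for finding $\alpha$. That is a scalar spectral factorization, which exists by the Fej\'er--Riesz theorem and is needed only to constant accuracy.

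\begin{algorithm}[t]
\caption{Learning a robust autoregressive filter}\label{a:main}
\textsc{Fit}$(K,\Gamma,\ep)$. The $i$th call uses the confidence level $\delta_i=\delta/(2i^2)$.
\begin{algorithmic}[1]
\STATE Run $x=Ky+(\Gamma_x-K\Gamma_y)r$, where $r$ is fresh standard Gaussian noise. Collect batches $0,\dots,\bar b=\lceil C\log(T/\ep)\rceil$, each of $\ell=\lceil Cq\ep^{-2}\log^3(qT/(\ep\delta_i))\rceil$ rollouts.
\STATE Let $R^{(0)}$ be a model minimizing $\sum_{\text{batch }0}\ve{R^{(0)}u}^2$.
\STATE For $b=1,\dots,\bar b$, let $R^{(b)}=R^{(b-1)}+X$, where the filter $X$ has $X_0=0$ and minimizes
$\sum_{\text{batch }0}\ve{Xu}^2+2\sum_{\text{batch }b}\ip{R^{(b-1)}u,Xu}$. Return $R^{(\bar b)}$.
\end{algorithmic}
\smallskip
\textsc{Explore}$(K,\ep,\beta)$.
\begin{algorithmic}[1]
\STATE Let $\Phi$ be the response of $K$ in the model \textsc{Fit}$(K,0,1/100)$. Let $\wh R$ be the model of least $\ve{\wh R}_2$ with $\wh R\Phi=I$.
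\STATE Let $w=\beta^2+\cW\Phi$. Find a real scalar polynomial $\alpha$, with no zeros in the closed disc, such that $w\le|\alpha|^2\le2w$ on the circle. Put $S_\lambda=[\,\Phi,\ \lambda\alpha I_q\,]$.
\STATE Let $\lambda_0\le1/2$ be the largest power of $2$ with $30\sqrt{nT}M\ve\alpha\lambda_0\le1$.
\STATE For $\lambda=2\lambda_0,4\lambda_0,\dots,1$: put $\Gamma=S_\lambda\Theta[\wh RS_\lambda]$ and $\wh R\leftarrow$ \textsc{Fit}$(K,\Gamma,\ep')$. Here $\ep'=1/100$ if $\lambda<1$, and $\ep'=\ep/5$ if $\lambda=1$. Return $\wh R$.
\end{algorithmic}
\smallskip
\textsc{Main}$(T,M,\ep,\delta,\beta)$.
\begin{algorithmic}[1]
\STATE Put $K=0$. For $\tau=1,2,4,\dots$, ending with $\tau=T$, do the following at horizon $\tau$. Let $\wh R=$ \textsc{Explore}$(K,c/\sqrt L,0)$. Let $\wh\psi$ be the filter of least $\ve{\wh\psi}_2$ with $\wh R\wh\psi=I$. Regard $\wh\psi$ as a polynomial, and replace $K$ by the power series $\wh\psi_x\wh\psi_y^{-1}$.
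\STATE Return \textsc{Explore}$(K,\ep,\beta)$ at horizon $T$.
\end{algorithmic}
\end{algorithm}

Below, $\tO$ hides a universal polynomial in the logarithms of $q$, $T$, $1/\ep$, $1/\delta$ and $2+M^2(V+\beta^2)$. The parameter $\beta$ adds a flat component to the probe. It can be taken to be $0$ except in Theorem~\ref{t:control}(b).

\begin{thm}[Learning a robust filter]\label{t:filter}
Consider any system \eqref{e:ar} with $\ve R\le M$. Let $0<\ep\le1/20$, $0<\delta<1$ and $\beta\ge0$. With probability at least $1-\delta$, Algorithm~\ref{a:main} uses $\tO(q/\ep^2)$ rollouts, of total energy
\begin{equation}\label{e:energy}
\tO\left(\frac{q^2T(V+\beta^2)}{\ep^2}+q^2\ve R^2(TV)^2\right),
\end{equation}
and returns a model with the following properties.
\begin{enumerate}
\item[(a)] The bound \eqref{e:goal} holds with $b^2=\beta^2+V/3$.
\item[(b)] The spaces of noiseless trajectories, $\ker R$ and $\ker\wh R$, are within $4\ep$ in the gap metric. That is, each unit vector of either space is within $4\ep$ of the other space.
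\end{enumerate}
If a time-invariant controller $K_0$ is supplied, one can start from it at $\tau=T$. The second term of \eqref{e:energy} then becomes $q^2TV(K_0)$, and $V(K_0)$ replaces $V$ inside the logarithms.
\end{thm}

A \emph{$\kappa$-conditioned cost} is $J_D=\E\ve{Du}^2$, where $D$ is a $q\times q$ analytic function with real coefficients whose singular values lie in $[1,\kappa]$ throughout the disc. This covers positive definite cost matrices and frequency weightings. The case $D=I$ is the LQG cost $J$.

\begin{thm}[Control from the learned filter]\label{t:control}
On the event of Theorem~\ref{t:filter}, the following hold simultaneously.
\begin{enumerate}
\item[(a)] For every $\kappa$-conditioned cost with $\kappa\ep\sqrt L\le c$, the controller $\wh K$ that is optimal for the model satisfies
\[
J_D(\wh K)\le(1+C\kappa^2\ep^2L)\inf_\pi J_D(\pi).
\]
The infimum is over all policies, including nonlinear and time-varying ones.
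\item[(b)] For every linear controller with $\min\{\ve\Psi,\ve{\wh\Psi}\}\le\beta$, we have $\wh\Psi=\Psi U$ with $\ve{U^{\pm1}-I}\le5\ep$. If the optimal worst-case gain $\gamma=\min_K\ve\Psi$ is at most $\beta/2$, then a controller minimizing $\ve{\wh\Psi}$ has true gain at most $(1+5\ep)^2\gamma$.
\end{enumerate}
\end{thm}

The rate in (a) is optimal up to logarithms. The following is proved in Appendix~\ref{a:lower}.

\begin{thm}[Lower bound]\label{t:lower}
Let $m=n$ and let $T$ be even. For every learner that uses $N$ rollouts, of any energy, and returns a policy $\wh\pi$, there is a system with $\Sigma=\Sigma_0=I$, $V\le Cn$ and $\ve R\le C\sqrt{nT}$ on which, with probability at least $0.9$,
\[
J(\wh\pi)\ge\Big(1+\frac{cq}{N+q}\Big)\inf_\pi J(\pi).
\]
\end{thm}

Some start-up cost depending on $\ve R$ is also necessary. The two systems $y(1)=a(y(0)\pm x(0))+e(1)$ with $T=2$ and unit noise have $V\le2$. Averaged over the sign, the first rollout of length two has energy at least $a^2$.

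For the Kalman filter we also obtain a prediction guarantee over an infinite horizon.

\begin{cor}[Learning the Kalman filter of any LDS]\label{c:kf}
For an LDS as in Section~\ref{s:kf} that satisfies the hypothesis of \eqref{e:floor}, Theorems~\ref{t:filter} and~\ref{t:control} hold with $M=\sqrt2/\nu$, for all $d,A,B,C$. Let $T$ be even, and let $\bar R=\sum_{t<T}\min\{1,2-2t/T\}\wh R_t\ze^t$. Then, for the untruncated filter $R$,
\[
\ve{\bar R-R}_{\mathcal H_\infty}\le15\ep/\nu+\sum_{t>T/2}\ve{R_t}.
\]
\end{cor}

The tail decays at the rate of the Kalman filter, which can be stable even when $A$ is not. In that case the bound is an error bound on coprime factors, the kind of uncertainty used in robust stabilization \cite{GS}.

\section{Proof sketch}

The proof has five steps, which are carried out in Section~\ref{s:proof}.

\paragraph{Step 1 (Concentration):} A time-invariant experiment produces $u=W\xi$ with $\xi$ white. In terms of $\De W$, the regression has white regressors, and the system only determines the subspace in which $\De W$ lies. We bound $\ve{\De W}_\infty$ uniformly over such subspaces.

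\paragraph{Step 2 (Exploration):} We probe with noiseless trajectories of the current model. A model that is accurate at one amplitude makes it safe to probe at twice that amplitude. The new data then restore the accuracy. At the end, $\De$ is small in a norm weighted by $\alpha$.

\paragraph{Step 3 (Localization):} The weight $\alpha$ comes from the controller that collected the data. We show that it also dominates the optimal time-varying response, up to a factor $O(\sqrt L)$.

\paragraph{Step 4 (Generalization):} By Step 3, the optimal controllers of the system and of the model can be exchanged. Their responses differ by a relative error $O(\ep\sqrt L)$, and \eqref{e:excess} squares this error.

\paragraph{Step 5 (Doubling):} A good controller for horizon $\tau$ has polynomial cost at horizon $2\tau$, because an error with delay $\tau$ can pass around the loop only once.

\section{Proof}\label{s:proof}

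\subsection{Concentration}

\begin{lem}\label{l:fit}
Let $\ep\le1/100$. Suppose the rollouts in the $i$th call of \textsc{Fit} have the form $u=\Psi e+\Gamma'r$, where $\Psi,\Gamma'$ are fixed filters, $R\Psi=I$, $R\Gamma'=0$, and $r$ has at most $2q$ channels. Then with probability at least $1-\delta_i$, the output satisfies $\ve{\De[\Psi,\Gamma']}_\infty\le\ep$.
\end{lem}
\begin{proof}
Write $u=W\xi$, where $W=[\Psi\Sigma_e^{1/2},\Gamma']$ and $\xi$ is standard white noise with $k\le3q$ channels. Then $RW=[\Sigma_e^{1/2},0]$ is a constant filter of norm at most $2$. Give the space of $1\times k$ filters the Frobenius inner product
\[
\ip{\phi,\phi'}=\E\ip{\phi\xi,\phi'\xi}=\sum_{t<T}(T-t)\,\phi_t\cdot\phi'_t .
\]
Since $\sum_{j\le T}1/j\le L$, Cauchy--Schwarz gives $\ve\phi_\infty\le\sqrt L\ve\phi_F$. For one rollout let $Y$ be the map $\phi\mapsto\phi\xi$. Let $Q_b$ be the average of $Y^\top Y$ over batch $b$.

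\emph{The Gram operator.} The matrix $Y$ is linear in $\xi$, and $\E Y^\top Y=I$. Summing over the orthonormal basis of single entries $\ze^j/\sqrt{T-j}$ gives $\E YY^\top\preceq kLI$. The tail bound for Gaussian matrix series \cite[Theorem 4.1.1]{Tropp} yields
\[
\Pj(\ve Y^2>s)\le(k+1)Te^{-s/(2kL)}.
\]
Replace $Y$ by $0$ when $\ve Y^2>s_*:=CkL\log(kT\ell/\delta_i)$. With probability $1-\delta_i/4$ this changes no rollout of batch $0$, and it moves $\E Y^\top Y$ by at most $1/10$. Since $\ell\ge Cs_*\log(kT/\delta_i)$, the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp} applies to the truncated terms. It gives $\ve{Q_0-I}\le1/5$ with total probability at least $1-\delta_i/2$. Condition on such a batch $0$.

\emph{The recursion.} Let $\Pi$ project onto $\mathcal X=\{XW:X\text{ a row filter with }X_0=0\}$, and let $Q=\Pi Q_0|_{\mathcal X}$. Then $\ve{Q^{-1}}\le5/4$, and $\mathcal A=I-Q^{-1}$ has norm at most $1/4$. Fix a unit vector $a\in\R^n$. Put $\phi_b=a^\top(R^{(b)}-R)W\in\mathcal X$ and $\mu=a^\top RW$. The filter $\mu$ is constant, so $\Pi\mu=0$. The objectives in \textsc{Fit} depend on the filters only through their products with $W$. Their normal equations read
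\[
\phi_0=-Q^{-1}\Pi(Q_0-I)\mu,\qquad
\phi_b=\mathcal A\phi_{b-1}-Q^{-1}\Pi(Q_b-I)(\mu+\phi_{b-1}).
\]
In particular $\ve{\phi_0}_F\le\sqrt T$.

Let $v$ represent the real or imaginary part of $\phi\mapsto\phi(\ze)a'$, for a fixed $|\ze|=1$ and a unit vector $a'\in\R^k$. Then $\ve v_F\le\sqrt L$, and $v_j=Q^{-1}\mathcal A^j\Pi v$ has norm at most $2\cdot4^{-j}\sqrt L$. Unrolling the recursion,
\[
\ip{v,\phi_b}=\ip{v,\mathcal A^b\phi_0}-\sum_{j=1}^b\ip{v_{b-j},(Q_j-I)(\mu+\phi_{j-1})}.
\]
Put $s_b=\ve{(R^{(b)}-R)W}_\infty$. Given the batches before $j$, the $j$th summand is an average of $\ell$ independent centered Gaussian quadratic forms. Their matrix is $v_{b-j}^\top(\mu+\phi_{j-1})$, whose Frobenius norm is at most $\ve{v_{b-j}}_F(2+s_{j-1})$. Let $t\le\ell$. By the Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver}, the summand is at most $C\sqrt{t/\ell}$ times this norm in absolute value, with probability $1-2e^{-t}$.

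Take a union bound over $j\le b\le\bar b$, over $a,a'$ in $\frac14$-nets, and over $\lceil4\pi T\rceil$ equally spaced points $\ze$. By Bernstein's inequality for polynomials, this grid captures the supremum up to a factor $2$. It suffices to take $t=C(q+\log(T\bar b/\delta_i))$. By the choice of $\ell$, with probability $1-\delta_i/2$,
\[
s_b\le4^{-b}C\sqrt{TL}+\frac\ep8\sum_{j=1}^b4^{-(b-j)}(2+s_{j-1})\qquad\text{for all }b\le\bar b.
\]
Induction gives $s_b\le2^{1-b}C\sqrt{TL}+\ep/2$. Hence $s_{\bar b}\le\ep/\sqrt2$, and $\ve{\Sigma_e^{-1/2}}\le\sqrt2$ finishes the proof.
\end{proof}

We apply the lemma to each call conditionally on the past. Since $\sum_i\delta_i\le\delta$, we may assume from now on that every call succeeds. The rest of the proof is deterministic.

\subsection{Exploration}

\begin{df}
A pair $(\wh R,\alpha)$ is \emph{$\ep$-good} if
\begin{equation}\label{e:good}
\ve{\De u}\le\ep\big(\ve{Ru}+\ve{\alpha^{-1}u}\big)\qquad\text{for all }u,
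\end{equation}
and there are bounded analytic $f,\wh f$ with real coefficients such that $Rf=\wh R\wh f=I$ as filters and $\cW f,\cW\wh f\le4|\alpha|^2$ on the circle.
\end{df}

For $\ep\le1/2$, substituting $R=\wh R-\De$ in \eqref{e:good} gives
\begin{equation}\label{e:good2}
\ve{\De u}\le2\ep\big(\ve{\wh Ru}+\ve{\alpha^{-1}u}\big).
\end{equation}

\begin{lem}\label{l:explore}
Let $K$ be any time-invariant controller, and let $\ep\le1/20$. Then \textsc{Explore} produces an $\ep$-good pair with $|\alpha|^2\ge\beta^2+V/3$. It calls \textsc{Fit} $O(\log(2+qTM^2(V(K)+\beta^2)))$ times. Each rollout has energy at most $CqT(LV(K)+\beta^2)$.
\end{lem}
\begin{proof}
Let $\Psi$ be the true response of $K$. Let $\mathcal E$ be the filter $\De\Psi$ for the first fitted model. Then $\ve{\mathcal E}_\infty\le1/100$ and $\Phi=\Psi(I+\mathcal E)^{-1}$. Hence $|\alpha|^2\ge\beta^2+\ve\Phi_2^2\ge\beta^2+V/3$, and $\ve{S_\lambda}_2^2\le Cq(LV(K)+\beta^2)$ for $\lambda\le1$.

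We show by induction that the model at level $\lambda$ satisfies $\ve{\De\Psi}_\infty\le1/100$ and
\begin{equation}\label{e:inv}
\ve{\De S_\lambda v}\le\tfrac17\big(\ve v+\ve{RS_\lambda v}\big)\qquad\text{for all }v.
\end{equation}

\emph{The first level.} Any model with $\wh R\Phi=I$ has $\De\Psi=\mathcal E$. One such model is $(I+\mathcal E)R$. So the one of least norm has $\ve{\wh R}_2\le2\sqrt nM$, and therefore $\ve\De\le3\sqrt{nT}M$. By the choice of $\lambda_0$, we get $\ve{\De S_{\lambda_0}}\le1/99+1/10\le1/7$.

\emph{The next probe is safe.} Assume the claim at level $\lambda/2$. For $u=S_\lambda v$ it gives
\begin{equation}\label{e:half}
\ve{\De u}\le(2\ve v+\ve{Ru})/7 .
\end{equation}
If $\wh Ru=0$ then $Ru=-\De u$, so $\ve{\De u}\le\ve v/3$. By Lemma~\ref{l:inner}(a), $\wh R\Gamma=0$ and $\ve{\De\Gamma}\le1/3$. During the experiment, the signal $u-\Gamma r$ obeys the law $x=Ky$, and $R(u-\Gamma r)=e+\De\Gamma r$. Therefore
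\[
u=\Psi e+\Gamma'r,\qquad\Gamma'=\Gamma+\Psi\De\Gamma,\qquad R\Gamma'=0 .
\]
The energy bound follows from $\ve{\Gamma'}_2\le\ve{S_\lambda}_2+\ve\Psi_2/3$. By Lemma~\ref{l:fit}, the error $\De'$ of the new model satisfies $\ve{\De'\Psi}_\infty\le\ep'$ and $\ve{\De'\Gamma'}\le\ep'$. Hence $\ve{\De'\Phi}\le1.02\ep'$ and $\ve{\De'\Gamma}\le\frac43\ep'$.

\emph{The probe covers every signal.} Keep $\wh R$ and $\De$ for the old model. The filter $(\wh R\Phi)^{-1}=(I+\mathcal E)(I+\De\Psi)^{-1}$ has norm at most $1.03$. For $u=S_\lambda v$, put $v_1=(\wh R\Phi)^{-1}\wh Ru$. By \eqref{e:half}, $\ve{v_1}\le1.2(\ve v+\ve{Ru})$. The vector $v-(v_1,0)$ lies in the kernel of $\wh RS_\lambda$. So Lemma~\ref{l:inner}(a) gives
\[
u=\Phi v_1+\Gamma v_2\qquad\text{with }\ve{v_2}\le\ve v+\ve{v_1}.
\]
It follows that $\ve{\De'u}\le5\ep'(\ve v+\ve{Ru})$. This implies \eqref{e:inv} for the new model. At $\lambda=1$, the choice $v=(0,\alpha^{-1}u)$ gives \eqref{e:good}.

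Finally, let $\mathcal E'$ be the filter $\De\Psi$ for the last model. Regard $\Phi,\mathcal E,\mathcal E'$ as polynomials, and put $f=\Phi(I+\mathcal E)$ and $\wh f=f(I+\mathcal E')^{-1}$. These are bounded analytic functions with $Rf=\wh R\wh f=I$ as filters. They satisfy $|f|,|\wh f|\le2|\Phi|$ on the circle, so $\cW f,\cW\wh f\le4|\alpha|^2$.
\end{proof}

\subsection{Localization}

The next lemma holds for the projections $P_s$ of an arbitrary filter $F$, with constants that do not depend on $F$.

\begin{lem}\label{l:local}
For bounded vector-valued functions $f,g$ on the circle,
\begin{align}
|P_Tf|^2&\le CL\,\cW f\quad\text{pointwise},\label{e:point}\\
\sum_{j=0}^{T-1}\big|\ip{\ze^jP_{T-j}f,g}\big|^2&\le CL\int(\cW f)\,|g|^2.\label{e:weighted}
\end{align}
\end{lem}
\begin{proof}
Lemma~\ref{l:inner}(c) gives
\[
\ve{\mathsf K_T(a,b)}\le\min\{T,2/|a-b|\}\le C\sum_{l\le L}\Fej_{2^l}(a\bar b).
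\]
Now \eqref{e:point} follows from Cauchy--Schwarz.

For \eqref{e:weighted}, write $p_j(f,g)=\int g^*\ze^jP_{T-j}f$. Note that $p_T=0$. Norms of functions below are $L^2$ norms. We split $p$ into pieces, bound each piece, and show that the pieces are almost orthogonal.

\emph{Decomposition.} Dyadic arcs of generation $l$ have measure $2^{-l}$. Call a pair $(\sA,\sB)$ of generation $l\in[2,L]$ \emph{admissible} if their parents touch or coincide, and either $l=L$ or the closures of $\sA$ and $\sB$ are disjoint. The products $\sA\times\sB$ of admissible pairs partition the torus, and each $\sB$ has at most six partners $\sA$. Thus $p_j(f,g)=\sum p_j(f_\sA,g_\sB)$, where subscripts denote restriction. Points of $\sA$ and $\sB$ are at most an angle $8\pi2^{-l}$ apart. The lower bound on the Fej\'er kernel gives
\begin{equation}\label{e:fej}
2^l\ve{f_\sA}^2\le C\,\Fej_{2^{\max\{l-3,0\}}}*|f|^2\qquad\text{on }\sB.
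\end{equation}

\emph{Size of one piece.} We claim that, for all $f$ and $g$,
\begin{equation}\label{e:size}
\Big(\sum_{j<T}|p_j(f_\sA,g_\sB)|^2\Big)^{1/2}\le C2^{l/2}\ve{f_\sA}\ve{g_\sB}.
\end{equation}
If $l=L$, this holds because each term is at most $\ve{f_\sA}\ve{g_\sB}$ and $T\le2^L$. Otherwise $|1-a\bar b|\ge c2^{-l}$ for $a\in\sB$ and $b\in\sA$. With $s=T-j$, Lemma~\ref{l:inner}(c) gives
\[
p_j(f_\sA,g_\sB)=\int_\sB\int_\sA\frac{a^jg(a)^*\big[I-\Theta_s(a)(I-E_s)\Theta_s(b)^*-\Theta_s(a)E_s\Theta_s(b)^*\big]f(b)}{1-a\bar b}\,db\,da .
\]
For the first two terms in the bracket, fix $b$ and integrate over $a$. Apply Bessel's inequality to the function $g_\sB(a)/(1-\bar ab)$. For the first term use the monomials $a^j$, and for the second use the orthogonal spaces $\ze^j\Theta_{T-j}\ker E_{T-j}$. Since $\Theta_s(b)$ is unitary, both sequences have $\ell^2$ norm at most $C2^l\ve{g_\sB}|f(b)|$. Now integrate over $b$, using $\int_\sA|f|\le2^{-l/2}\ve{f_\sA}$.

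For the third term, fix $a$. Apply Bessel's inequality to $f_\sA(b)/(1-a\bar b)$ and the spaces $\Theta_s\ran E_s$. The $\ell^2$ norm is at most $C2^l\ve{f_\sA}|g(a)|$. Integrating over $a$ proves \eqref{e:size}.

\emph{Frequency of one piece.} Let $a_\sB$ be the center of $\sB$, and abbreviate $p_j=p_j(f_\sA,g_\sB)$. For $0\le j<T$ and $s=T-j$,
\[
p_{j+1}-a_\sB p_j=p_j\big(f_\sA,\overline{(\ze-a_\sB)}\,g_\sB\big)-\int g_\sB^*\,\ze^{j+1}(P_s-P_{s-1})f_\sA .
\]
Bound the first term by \eqref{e:size}, using $|\ze-a_\sB|\le C2^{-l}$ on $\sB$. The function $(P_s-P_{s-1})f_\sA$ is $\Theta_{s-1}$ times a constant vector, so it has constant modulus. The second term is therefore at most $2^{-l/2}\ve{g_\sB}\ve{(P_s-P_{s-1})f_\sA}$. These projections are orthogonal for different $s$, so
\begin{equation}\label{e:freq}
\Big(\sum_j|p_{j+1}-a_\sB p_j|^2\Big)^{1/2}\le C2^{-l/2}\ve{f_\sA}\ve{g_\sB}.
\end{equation}
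Extend the sequence by $p_j=0$ for $j>T$ and by $p_j=a_\sB^j(1-2^{-l})^{|j|}p_0$ for $j<0$. Since $|p_0|\le\ve{f_\sA}\ve{g_\sB}$, both \eqref{e:size} and \eqref{e:freq} remain true with sums over all integers. Let $\wh p_{\sA\sB}(\omega)=\sum_jp_j\omega^{-j}$ for $|\omega|=1$. Parseval's identity gives
\[
\int\big(1+4^l|\omega-a_\sB|^2\big)\,|\wh p_{\sA\sB}(\omega)|^2\,d\omega\le C2^l\ve{f_\sA}^2\ve{g_\sB}^2 .
\]

\emph{Summation.} The centers of one generation are equally spaced. So for every $\omega$, the sum of $(1+4^l|\omega-a_\sB|^2)^{-1}$ over all admissible pairs is at most $CL$. By Cauchy--Schwarz and \eqref{e:fej},
\[
\sum_{j=0}^{T-1}|p_j(f,g)|^2\le\int\Big|\sum_{\sA,\sB}\wh p_{\sA\sB}\Big|^2
\le CL\sum_{\sA,\sB}2^l\ve{f_\sA}^2\ve{g_\sB}^2\le CL\int(\cW f)|g|^2.\qedhere
\]
\end{proof}

\begin{cor}\label{c:cover}
In Lemma~\ref{l:opt}, suppose $\cW f\le4\kappa^2|\alpha|^2$. Then $\ve{\alpha^{-1}f}$, $\ve{\alpha^{-1}\psi}$ and $\ve{\alpha^{-1}\Psi_\star}$ are all at most $C\kappa\sqrt L$.
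\end{cor}
\begin{proof}
The functions $f/\alpha$ and $\psi/\alpha$ are analytic. They are bounded on the circle by the definition of $\cW$ and by \eqref{e:point}, summed over the columns of $f$.

For the last bound, regard $v=\Psi_\star e$ as a polynomial, where $e\in\R^{nT}$ is any fixed vector. Apply \eqref{e:weighted} to each column of $f$, with $g=v/|\alpha|^2$. Cauchy--Schwarz gives
\[
\int|v/\alpha|^2=\ip{v,g}\le\ve e\Big(C\kappa^2L\int|v/\alpha|^2\Big)^{1/2}.
\]
The signal $\alpha^{-1}\Psi_\star e$ consists of the first $T$ coefficients of $v/\alpha$, so its norm is at most $C\kappa\sqrt L\ve e$.
\end{proof}

\subsection{Generalization}

By Lemma~\ref{l:explore}, the final pair is $\ep$-good and $\ve{\alpha^{-1}}\le(\beta^2+V/3)^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{t:filter}(a) and (b)]
Part (a) follows from \eqref{e:good}. For (b), let $\wh Ru=0$. The scalar filter $\alpha$ commutes with all filters, so $\wh R\alpha u=0$ and $f\De u=(\alpha^{-1}f)\De(\alpha u)$. By \eqref{e:good2},
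\begin{equation}\label{e:gap}
R(u+f\De u)=0,\qquad\ve{f\De u}\le2\ep\ve{\alpha^{-1}f}\ve u .
\end{equation}
Here $\ve{\alpha^{-1}f}\le2$. If instead $Ru=0$, then $\wh R(u-\wh f\De u)=0$, and \eqref{e:good} gives $\ve{\wh f\De u}\le2\ep\ve u$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:control}]
(a) Multiply $u$, $f$, $\wh f$ and all responses by $D$ on the left. Multiply $R$ and $\wh R$ by $D^{-1}$ on the right. This preserves \eqref{e:sls} and the proof of Lemma~\ref{l:opt}. It preserves \eqref{e:good} because $\ve{D^{-1}}\le1$. We may therefore take $D=I$, with $\cW f,\cW\wh f\le4\kappa^2|\alpha|^2$.

Let $\Psi_\star$ and $\wh\Psi_\star$ be the optimal responses for $R$ and $\wh R$. Let $\Lambda=C\kappa\sqrt L\ge1$ be the bound in Corollary~\ref{c:cover}, which applies to both. Put $\theta=\ep\Lambda$. By hypothesis we may assume $\theta\le1/10$. By \eqref{e:good} and \eqref{e:good2},
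\[
\ve{\De\Psi_\star}\le2\theta,\qquad\ve{\De\wh\Psi_\star}\le4\theta.
\]
Let $\Psi'=\Psi_\star(I+\De\Psi_\star)^{-1}$. Then $\wh R\Psi'=I$ and $\ve{\Psi'-\Psi_\star}_F\le3\theta\ve{\Psi_\star}_F$.

The matrix $Z=\Psi'-\wh\Psi_\star$ is causal and $\wh RZ=0$. Lemma~\ref{l:opt} for the model gives $\ip{\wh\Psi_\star,Z}=0$ in the Frobenius inner product. Lemma~\ref{l:opt} for the system, together with \eqref{e:gap}, gives $\ip{\Psi_\star,Z+f\De Z}=0$. Applying the bound in \eqref{e:gap} to each column,
\[
\ve Z_F^2=\ip{\Psi',Z}=\ip{\Psi'-\Psi_\star,Z}-\ip{\Psi_\star,f\De Z}\le5\theta\ve{\Psi_\star}_F\ve Z_F .
\]
So $\ve{\wh\Psi_\star-\Psi_\star}_F\le8\theta\ve{\Psi_\star}_F$. The true response of $\wh K$ is $\wh\Psi_\star(I-\De\wh\Psi_\star)^{-1}$. It is therefore within $C\theta\ve{\Psi_\star}_F$ of $\Psi_\star$ in Frobenius norm. By \eqref{e:excess} and $I/2\preceq\Sigma_e\preceq2I$, the excess cost is at most $C\theta^2$ times the optimal cost.

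(b) If $\ve\Psi\le\beta$, then \eqref{e:good} gives $\ve{\De\Psi}\le2\ep$. If $\ve{\wh\Psi}\le\beta$, then \eqref{e:good2} gives $\ve{\De\wh\Psi}\le4\ep$. By \eqref{e:sls}, $U=(I+\De\Psi)^{-1}=I-\De\wh\Psi$ has the stated property in both cases. Apply this first to a controller of gain $\gamma$. Its model gain is at most $(1+5\ep)\gamma\le\beta$. Then apply it to a controller of least model gain.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:kf}]
The first claim follows from \eqref{e:floor}. Theorem~\ref{t:filter}(a) and $\ve R^2V\ge1/2$ give $\ve\De\le(1+\sqrt6)\ep\ve R\le5\ep/\nu$. For $N\le T$ and $|\ze|=1$, the matrix $\sigma_N=\sum_{t<N}(1-t/N)\De_t\ze^t$ is the compression of $\De$ to complex sinusoids of length $N$. So $\ve{\sigma_N}\le\ve\De$. Finally, $\bar R-R$ equals $2\sigma_T-\sigma_{T/2}$ up to a term of norm at most $\sum_{t>T/2}\ve{R_t}$.
\end{proof}

\subsection{Doubling}

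It remains to count the rollouts and the energy.

\begin{lem}\label{l:double}
The controller computed by \textsc{Main} at horizon $\tau$ has $V(K)\le CV$ at that horizon. It has $V(K)\le C\ve R^2TV^2$ at horizon $\min\{2\tau,T\}$.
\end{lem}
\begin{proof}
Work first at horizon $\tau$, where the pair is $(c/\sqrt L)$-good. Let $\psi$ be as in Lemma~\ref{l:opt}, so that $\ve\psi_2^2\le2V$. For small enough $c$, Corollary~\ref{c:cover}, \eqref{e:good} and \eqref{e:good2} give $\ve{\De\psi},\ve{\De\wh\psi}\le1/2$. By minimality,
\[
\ve{\wh\psi}_2\le\ve{\psi(I+\De\psi)^{-1}}_2\le2\ve\psi_2 .
\]
At every horizon, the true response of $K$ is $\wh\psi(R\wh\psi)^{-1}$. At horizon $\tau$ we have $R\wh\psi=I-\De\wh\psi$, whose inverse has norm at most $2$. This gives the first claim.

At the longer horizon, split time at $\tau$. Then $R\wh\psi$ is a $2\times2$ block lower triangular matrix. Both diagonal blocks are leading sections of the matrix at horizon $\tau$, so their inverses have norm at most $2$. The off-diagonal block has norm at most $\ve R\sqrt\tau\ve{\wh\psi}_2$. Hence $\ve{(R\wh\psi)^{-1}}\le2+4\ve R\sqrt\tau\ve{\wh\psi}_2$. The second claim follows, since $\ve R^2V\ge1/2$.
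\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{t:filter}]
At $\tau=1$, the zero controller has $V(K)=\tr\Sigma\le V$. By Lemmas~\ref{l:explore} and~\ref{l:double}, the $O(L)$ start-up calls of \textsc{Explore} use $\tO(q)$ rollouts in total, each of energy $\tO(q\ve R^2T^2V^2)$. The last call has $V(K)\le CV$. It uses $\tO(q/\ep^2)$ rollouts, each of energy $\tO(qT(V+\beta^2))$. This proves \eqref{e:energy}. If $K_0$ is supplied, there is one start-up call, and its rollouts have energy $\tO(qTV(K_0))$.
\end{proof}

\section{Conclusion and further directions}

With resets, the worst-case number of rollouts needed for $(1+\rho)$-optimal LQG control is $q/\rho$ up to logarithms. One autoregressive filter attains this rate for every system and every well-conditioned quadratic cost, using experiments whose power after start-up is within $\tO(q)$ of the optimal cost.

We have not shown that the energy bound \eqref{e:energy} is tight. Its dependence on $q$ and its start-up term may both be improvable.

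The reduction to \eqref{e:ar} uses the steady-state initial covariance. For an LDS started at rest the Kalman filter varies with time, and it is open whether the same rate holds independently of $d$. The guarantees of Theorem~\ref{t:control} are for horizon $T$. It would be useful to know which condition on the decay of the optimal closed loop extends them to an infinite horizon without new constants. Finally, Theorem~\ref{t:control}(a) relies on orthogonal projections, so convex costs and input constraints would need a different argument.

\appendix
\section{Notation}

\begin{tabular}{|l|l|}
\hline
Notation & Definition\\ \hline
$u=(y,x)$, $q=m+n$ & Trajectory and its number of channels\\
$R$, $\wh R$, $\De$ & True filter ($Ru=e$), model, and error $\wh R-R$\\
$\Psi$, $\wh\Psi$ & Response of a controller in the system and in the model\\
$\Psi_\star$, $\psi$ & Optimal time-varying and time-invariant responses\\
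$V$ & Least final-step cost of a time-invariant controller\\
$\Theta_s$, $E_s$, $P_s$ & Factors and projections of Lemma~\ref{l:inner}\\
$\cW f$, $\alpha$, $\Gamma$ & Smoothed spectrum, probing weight, and probe\\
$L$ & $\lceil\log_2T\rceil+2$\\ \hline
\end{tabular}

\section{Fewer rollouts are not adequate}\label{a:lower}

We prove Theorem~\ref{t:lower}. If $Z$ is a Gaussian vector with total variance $v>0$ and any mean, then $\E e^{-t\ve Z^2}\le(1+2tv)^{-1/2}$. Taking $t=1/(sv)$ gives
\begin{equation}\label{e:ball}
\Pj(\ve Z^2\le sv)\le2\sqrt s .
\end{equation}

\paragraph{The systems.} Let $\Xi=\sum_{T/2\le t<T}\Xi_t\ze^t$ be an $n\times n$ filter with independent $N(0,1/\lambda)$ entries, where $\lambda=(N+n)T$. Consider $y=\ze x+(I+\Xi)e$. Since $\Xi^2=0$, this is the system $R=(I-\Xi)[I,-\ze I]$.

The signal $\mu=\Xi e$ vanishes before time $T/2$. For known $\Xi$, the value $\mu(t)$ is available at time $t-1$. Completing the square shows that the optimal input is $x(t-1)=-\mu(t)/2$. It also shows that any policy has excess cost at least $\frac12\E\ve{\mu+2\ze x}^2$.

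We have $\E\ve\Xi_2^2\le n/2$, so $\ve\Xi_2^2\le50n$ with probability at least $0.99$. On this event $V\le Cn$, $\ve R\le C\sqrt{nT}$, and the optimal cost is at most $CnT$.

\paragraph{The posterior.} Whatever the inputs, a rollout reveals at most $(I+\Xi)e$. Give the learner this whole signal for the training rollouts $j=1,\dots,N$, and also for a test rollout $j=0$ of $\wh\pi$. The first half of the signal equals that of $e$. In each output coordinate, the second half equals $X_j\vartheta$ plus independent standard noise. Here $\vartheta$ lists the coefficients in that row of $\Xi$, and $X_j$ is the $T/2\times nT/2$ block Toeplitz matrix formed from the first half.

Given all of this, the rows $\vartheta$ are independent Gaussian vectors with covariance $\Omega^{-1}$, where $\Omega=\lambda I+\sum_{j=0}^NX_j^\top X_j$. So on the test rollout, $\mu$ is conditionally Gaussian with total variance
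\[
v=n\tr(X_0\Omega^{-1}X_0^\top)\ge\frac{n\ve{X_0}_F^4}{\tr(X_0\Omega X_0^\top)},
\]
by Cauchy--Schwarz.

We have $nT^2/8\le\E\ve{X_0}_F^2\le nT^2/4$ and $\E X_j^\top X_j\preceq TI$. The diagonal entries of $X_0^\top X_0$ have second moment at most $T^2$, and the others have second moment at most $T$. Hence $\E\tr(X_0\Omega X_0^\top)\le Cn(N+n)T^3$.

Apply Markov's inequality to this trace. Apply \eqref{e:ball} to $X_0$, and then conditionally to $\mu+2\ze x$, noting that $x$ is determined by the data and the learner's randomness. With probability at least $0.99$,
\[
\ve{\mu+2\ze x}^2\ge\frac{cn^2T}{N+n}.
\]
Therefore, with probability at least $0.98$ over $\Xi$ and the training phase, this bound holds with probability at least $1/2$ over the test rollout. The excess cost of $\wh\pi$ is then at least $cn^2T/(4(N+n))$. Dividing by the optimal cost gives the bound of the theorem, jointly with $\ve\Xi_2^2\le50n$, with probability at least $0.97$. By averaging, the same is true for some fixed $\Xi$. \qed

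\end{document}
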